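# Linear Averaging Needs the Plus: Non-Convergent Averages of Blackwell Algorithms in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conic Blackwell Algorithm (CBA) and regret matching (RM) solve zero-sum games through the average of their decisions. Their variants CBA⁺ and RM⁺ also allow averages that favor recent rounds. We ask whether the plus is needed for this in self-play, and show that it is. With weight $t^p$ on payoffs and $t^q$ on decisions, CBA and RM solve every matrix game if and only if $q\le p$. In particular, linear averaging fails on a fixed $7\times7$ game from the uniform initialization. On that game the ordinary averages do not converge either: they accumulate at every point of a segment of equilibria. When the equilibrium is unique, every $q$ gives the rate $O(1/\sqrt T)$, but with no uniform constant. For each $T$ there is a $3\times3$ game with payoffs in $[-1,1]$ on which linear averaging leaves a duality gap of $3/4-O(1/T)$.

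## 1 Introduction

This paper concerns the bilinear saddle-point problem
$$\min_{x\in\Delta(n)}\ \max_{y\in\Delta(m)}\ \langle x,Ay\rangle, \tag{1}$$
where $\Delta(n)$ is the probability simplex. A standard way to solve (1) is to let two regret minimizers play against each other and return an average of their decisions.

**Blackwell algorithms.** Regret matching [10] does this without step sizes, and it underlies counterfactual regret minimization (CFR) [15]. The conic reduction of Abernethy, Bartlett and Hazan [1] gives a related method for any compact convex set. Grand-Clément and Kroer [7] named it CBA and introduced CBA⁺. Like RM⁺ [14], CBA⁺ projects its stored payoff vector onto a cone after every round.

**Linear averaging.** The projection allows RM⁺ and CBA⁺ to weight all payoffs equally while giving weight $t$ to the decision of round $t$ ([14]; [7, Theorem 3.1]). In [7, Appendix E.2], this property is identified as the advantage of the plus. CBA and RM are left out of the corresponding experiments because it is not known whether they share it.

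Against an arbitrary adversary, one expects these two algorithms to react too slowly for recent rounds to be reliable. Self-play is much more constrained. A finite matrix determines the whole sequence of losses, and the uniform averages approach the equilibrium set. If they converge to a point, the linear averages converge to the same point. So is the projection needed for linear averaging, or only for its analysis? Behind this lies a more basic question: do the averages of CBA and RM always converge?

**Our contributions.** We answer both questions.

- For polynomial weights on payoffs and decisions, we determine exactly when CBA and RM solve every matrix game (Theorem 3.1).
- We construct a fixed game in which the averages cross the equilibrium set infinitely often. Linear averaging fails there, and so does discarding the first half of the run (Theorem 3.2). Since CFR reduces to RM when each player has one decision point, the example applies to CFR with simultaneous updates.
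- We show that a permanent failure requires multiple equilibria (Proposition 3.3), while a large failure at a prescribed time does not (Proposition 3.4).

Earlier non-convergence results for regret matching in zero-sum games, such as [6], concern the last iterate. Ours concerns the averages, which are what these solvers return. Appendix A discusses the closest work.

## 2 Game setup and Blackwell algorithms

Both players start from the uniform decision and update simultaneously. In round $t$, the first player has loss vector $f_t=Ay_t$ and the second has loss vector $-A^\top x_t$. Fix $p\ge0$, and set
$$\omega_t=t^p,\qquad S_t=\sum_{s\le t}\omega_s .$$
We write $e$ for the all-ones vector and describe the algorithms for the first player.

**CBA and RM.** CBA projects $\sum_{s\le t}\omega_s(\langle f_s,x_s\rangle,-f_s)$ onto
$$\mathcal C=\operatorname{cone}(\{1\}\times\Delta(n))=\{(\|z\|_1,z):z\ge0\},$$
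and plays $x_{t+1}=z/\|z\|_1$ for the resulting $z$. RM instead takes $z$ to be the positive part of $\sum_{s\le t}\omega_s(\langle f_s,x_s\rangle e-f_s)$. If $z=0$, any decision may be played. Blackwell's argument ([7, Theorem B.2] for CBA, [10] for RM) gives
$$\sum_{s\le t}\omega_s\langle f_s,x_s-x\rangle\le K\,t^{p+1/2}\qquad\text{for all }t\text{ and }x\in\Delta(n), \tag{2}$$
where $K$ depends only on the dimensions and on $\max_{ij}|A_{ij}|$.

For $q\ge0$, let $(\bar x_T^{(q)},\bar y_T^{(q)})$ be the average of the first $T$ decisions with weights $t^q$. Let $\operatorname{gap}_T^{(q)}$ be its duality gap, where the gap of $(x,y)$ is $\max_j(A^\top x)_j-\min_i(Ay)_i$. Linear averaging in the sense of [7] is the case $(p,q)=(0,1)$.

**Symmetric games.** Our examples have $A=-M$ with $M$ skew-symmetric. The two players then make identical decisions, $\langle f_t,x_t\rangle=0$, and the gap of $(x,x)$ is $2\max_i(Mx)_i$. Put $\gamma=1$ for CBA and $\gamma=0$ for RM, and define
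$$N(z)^2=\|z\|_2^2+\gamma\langle e,z\rangle^2,\qquad z(R)=\arg\max_{z\ge0}\ 2\langle R,z\rangle-N(z)^2 .$$
Both algorithms take the form
$$R_0=0,\qquad R_t=R_{t-1}+\omega_tMx_t,\qquad z_t=z(R_t),\qquad x_{t+1}=z_t/\|z_t\|_1. \tag{3}$$
We write $\rho_t=N(z_t)$. Action $i$ is *active at time $t$* if $z_{t,i}>0$, that is, if it is played in round $t+1$.

## 3 Averaging without the projection

**Theorem 3.1.** *Fix $p\ge0$, and let both players use CBA, or both use RM.*

1. *If $0\le q\le p$, then $\operatorname{gap}_T^{(q)}=O(1/\sqrt T)$ on every matrix game.*
2. *There is a $7\times7$ game on which $\limsup_T\operatorname{gap}_T^{(q)}>0$ for every $q>p$.*

In contrast, CBA⁺ accepts every $q\ge p$ [8, Theorem 3.3]. Part 1 is a summation by parts, given in Appendix D. Part 2 is the case $w(s)=s^{q-p}$ of our main result, which is proved in Appendix C.

**Theorem 3.2.** *Fix $p\ge0$ and one of the two algorithms. There is a rational skew-symmetric $7\times7$ matrix with the following properties.*

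1. *The optimal strategies form a nontrivial segment, and every point of this segment is a limit point of $(\bar x_T^{(p)})_{T\ge1}$.*
2. *Let $w:[0,1]\to[0,\infty)$ be nondecreasing with $w(1/4)<w(3/4)$. The duality gap of the average with weights $w(t/T)\,\omega_t$ does not tend to zero.*

The game has to be degenerate. The next proposition covers games with a unique equilibrium, which form an open dense set [3].

**Proposition 3.3.** *If (1) has a unique equilibrium, then both algorithms satisfy $\operatorname{gap}_T^{(q)}=O(1/\sqrt T)$ for all $p,q\ge0$, with a constant depending on $A$.*

The dependence on $A$ cannot be removed, even in dimension three.

**Proposition 3.4.** *Let $p=0$. For every $T\ge2$ there is a $3\times3$ game, with entries in $[-1,1]$ and a unique equilibrium, on which both algorithms have $\operatorname{gap}_T^{(1)}\ge3/4-O(1/T)$.*

Both propositions are proved in Appendix D.

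### 3.1 Construction of the game

Let $\alpha=1/100$ and let $\delta>0$ be small. Define
$$J=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad
M_0=\begin{pmatrix}\alpha J&0&-e&e\\0&0&\alpha&-\delta\\ e^\top&-\alpha&0&0\\-e^\top&\delta&0&0\end{pmatrix}\in\mathbb R^{6\times6}.$$
The actions $B=\{1,2,3\}$ form a rock-paper-scissors *block*. Action 4 ties with the whole block. Actions 5 and 6 are *walls*: the first punishes too much use of the block, and the second too little.

A seventh action sets the initial state. For a small $\xi>0$, put $\lambda_1=\gamma(1+\alpha/2)$ and
$$r=\left(\lambda_1+\tfrac\alpha6+\xi,\ \lambda_1+\tfrac\alpha6-\xi,\ \lambda_1+\tfrac\alpha6,\ \lambda_1+1,\ 0,\ 0\right),$$
$$h=7r-M_0e,\qquad M=\begin{pmatrix}M_0&h\\-h^\top&0\end{pmatrix}.$$
The uniform first round gives $R_1=(r,-\langle e,r\rangle)$. Action 7 will never be played again. The optimal strategies are
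$$\mathcal E=\left\{\left(\tfrac s3,\tfrac s3,\tfrac s3,1-s,0,0,0\right):\ \delta\le\tfrac{s}{1-s}\le\alpha\right\}.$$

The dynamics repeat four phases.

**Heating.** Play rotates within the block, and each discrete step enlarges the rotation. The block gradually displaces action 4, until the average reaches the end of $\mathcal E$ guarded by action 5.

**Stopping.** Action 5 is played briefly. It makes all three block coordinates of $R_t$ negative and hands play to action 4.

**Idling.** Only action 4 is played. Action 6 is a better response, but its coordinate is now negative of order $S_t$. It returns only after the average has crossed all of $\mathcal E$. Recent rounds are therefore biased. This negative coordinate is the information that RM⁺ would have discarded.

**Restarting.** Action 6 is played briefly and revives the block with probability of order $\sqrt\delta$. Leaving the wall requires only probability of order $\delta$, so heating resumes.

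## 4 Conclusion

The projection in CBA⁺ and RM⁺ is needed for linear averaging, even in self-play on a fixed finite game. Without it, polynomial decision weights cannot grow faster than payoff weights, and the averages need not select an equilibrium.

Our results concern simultaneous updates, as do the theorems of [7]. The corresponding question under alternation remains open. We have not optimized $\delta$ or $\xi$, and the persistent gap that we prove is only of order $\delta$.

## A Comparison to earlier work

Weighted averaging is analyzed in [14, 4, 7, 8]. These are positive results, for matching weights or for algorithms that project or discount their stored payoffs. Recent convergence studies of regret matching treat alternating updates [13] and potential games [16]. We know of no earlier fixed zero-sum game on which the averages of RM or CBA fail to converge, or on which linear averaging fails in self-play.

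Two ingredients of our construction have precedents. First, simultaneous discrete updates increase an energy and make play spiral outward. This is known from [2] and, for symmetric rock-paper-scissors dynamics, from [12]. The monotonicity of the CBA potential appears in [9, Remark 5.2].

Second, Cai et al. [5] use the memory of cumulative payoffs to exclude game-independent last-iterate rates. Proposition 3.4 applies that idea to averages. There the game depends on the horizon. The additional work in Theorem 3.2 is to make one finite game recreate the bad configuration at infinitely many time scales.

## B Basic facts on symmetric games

**Lemma B.1.** *Let $z=z(R)$ and $\rho=N(z)$.*

1. *We have $z_i=(R_i-\lambda)^+$, where $\lambda=\gamma\|z\|_1$ is the unique solution of $\lambda=\gamma\sum_i(R_i-\lambda)^+$. Moreover $\langle R,z\rangle=\rho^2$.*
2. *For every $z'\ge0$,*
$$2\langle R,z'\rangle-N(z')^2\le\rho^2-N(z'-z)^2.$$
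*In particular, $R_i\le\sqrt{1+\gamma}\,\rho$ for every $i$.*
3. *Let $d\ge0$. If $R'_i\ge R_i-d$ on the support of $z$, then the threshold of $R'$ satisfies $\lambda'\ge\lambda-d$.*
4. *Along (3), $\langle R_{t+1},z_t\rangle=\rho_t^2$ and*
$$\|z_{t+1}-z_t\|_2^2\le\rho_{t+1}^2-\rho_t^2\le\sum_i(R_{t+1,i}-R_{t,i})^2,$$
*where the sum is over the actions active at time $t$ or $t+1$.*

*Proof.* Statement 1 is the optimality condition. Statement 2 follows by expanding the quadratic objective around its constrained maximizer. Its last claim follows by taking $z'$ to be $R_i^+/(1+\gamma)$ times the $i$th unit vector.

For Statement 3, suppose that $\lambda'<\lambda-d$. Then $R_i'-\lambda'>z_i$ on the support of $z$. This gives $\lambda'\ge\gamma\|z\|_1=\lambda$, a contradiction.

For Statement 4, skew-symmetry gives $\langle R_{t+1}-R_t,z_t\rangle=0$. Statement 2 with $(R,z')=(R_{t+1},z_t)$ gives the lower bound. With $(R,z')=(R_t,z_{t+1})$ it gives
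$$\rho_{t+1}^2\le\rho_t^2-\|z_{t+1}-z_t\|_2^2+2\langle R_{t+1}-R_t,z_{t+1}-z_t\rangle,$$
and completing the square gives the upper bound. ∎

Thus $\rho_t$ is nondecreasing, and (3) is well defined once $\rho_1>0$.

## C Proof of Theorem 3.2

**Notation and conventions.** We first study (3) for $t\ge1$ on six actions, with matrix $M_0$ and $R_1=r$. Action 7 is restored at the end.

The positive constants $c,C$ depend only on $p$. We first choose $\delta\le\alpha/10$ small enough in terms of these constants. With $\delta$ fixed, $o(\cdot)$ refers to large times and is uniform in $\xi\in(0,\alpha/42]$. We choose $\xi$ last. Both parameters can be rational.

Let $V_t=t^{2p+1}$. We use $t^{p+1}/(p+1)\le S_t\le t^{p+1}$ throughout. Let $P$ subtract the mean from a vector in $\mathbb R^3$, so that $\|Jv\|_2=\sqrt3\|Pv\|_2$. Write
$$n_t=\sum_{s=2}^t\omega_sx_s,\qquad b_t=\|n_{t,B}\|_1,\qquad \beta_t=\|x_{t,B}\|_1,$$
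and let $\mu_t$ be the mean of $R_{t,B}$. Between any two times, the increments satisfy
$$\begin{aligned}\Delta R_B&=\alpha J\Delta n_B+(\Delta n_6-\Delta n_5)e,&\qquad \Delta R_4&=\alpha\Delta n_5-\delta\Delta n_6,\\ \Delta R_5&=\Delta b-\alpha\Delta n_4,&\Delta R_6&=\delta\Delta n_4-\Delta b.\end{aligned} \tag{4}$$
We measure the activity outside action 4 by
$$\varepsilon_t^2=\rho_t^2-\frac{(R_{t,4}^+)^2}{1+\gamma}.$$
While no wall is played, $\mu_t$ and $R_{t,4}$ are constant. Hence $\varepsilon_t$ and $\varepsilon_t/\rho_t$ are nondecreasing during such a period.

### C.1 Bounds valid at all times

**Lemma C.1.** *For all $t$,*
$$1\le\rho_t^2\le CV_t,\qquad n_{t,5},\,n_{t,6}\le200\rho_t,\qquad\|R_{t,B}\|_2\le C\rho_t. \tag{5}$$
*In particular $\rho_t=o(S_t)$. If $z_{t,-4}$ denotes $z_t$ without its fourth coordinate, then*
$$\|z_{t,-4}\|_2\le\varepsilon_t\le\sqrt2\,\|z_{t,-4}\|_1,\qquad\frac{\varepsilon_t}{4\rho_t}\le1-x_{t+1,4}\le\frac{4\varepsilon_t}{\rho_t}. \tag{6}$$

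*Proof.* We have $z_1=(\frac\alpha6+\xi,\frac\alpha6-\xi,\frac\alpha6,1,0,0)$, so $1\le\rho_1\le2$. Lemma B.1 gives
$$0\le\rho_t^2-\rho_{t-1}^2\le6\omega_t^2, \tag{7}$$
which proves the first bound.

Every coordinate of $R_t$ is at most $\sqrt2\rho_t$, and $r\ge0$. By (4), both $n_{t,6}-n_{t,5}$ and $\alpha n_{t,5}-\delta n_{t,6}$ are at most $\sqrt2\rho_t$. Thus $(\alpha-\delta)n_{t,5}\le\sqrt2(1+\delta)\rho_t$, and the second bound follows. Then $\mu_t\ge-200\rho_t$, which gives the third.

For (6), Lemma B.1(2), with $z'$ supported on action 4 and $z'_4=R_{t,4}^+/(1+\gamma)$, gives the lower bound on $\varepsilon_t$. Put $u=\|z_{t,-4}\|_1$. If $z_{t,4}=0$, then $\varepsilon_t^2\le\rho_t^2\le2u^2$. Otherwise $R_{t,4}=(1+\gamma)z_{t,4}+\gamma u$, and
$$\varepsilon_t^2=\|z_{t,-4}\|_2^2+\frac{\gamma u^2}{1+\gamma}\le2u^2.$$
The remaining inequalities follow from $\rho_t/\sqrt2\le\|z_t\|_1\le\sqrt6\rho_t$. ∎

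We call a time $t_0$ **cold** if no wall is active at $t_0$,
$$R_{t_0,5}\le-\tfrac\alpha4S_{t_0},\qquad\rho_{t_0}^2\le\delta^{3/4}V_{t_0},\qquad\varepsilon_{t_0}\ge\tfrac12\sqrt\delta\,\rho_{t_0}, \tag{8}$$
and, at every $t\ge t_0$ before the next activation of a wall,
$$\|Pz_{t,B}\|_2\ge\tfrac13\|z_{t,B}\|_1. \tag{9}$$
Note that (9) holds whenever some block action is inactive. We call a time $T$ **hot** if
$$R_{T,5}>0,\qquad\rho_T\ge T^{1/4}\omega_T,\qquad R_{T,4}\le\alpha\rho_T,\qquad\|PR_{T,B}\|_2\ge\rho_T/5. \tag{10}$$

### C.2 The first cold time

**Lemma C.2.** *For small $\xi$ there is a cold time $t_0$ before which no wall is active, and $t_0\to\infty$ as $\xi\to0$.*

*Proof.* Consider any time at which all three block actions are active and no wall has yet been active. The threshold equation then involves only $\mu_t$ and $R_{t,4}$, which have their initial values. Therefore
$$z_{t,4}=1,\qquad\|z_{t,B}\|_1=\alpha/2,\qquad Pz_{t,B}=PR_{t,B}. \tag{11}$$

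Let $t_0$ be the first time at which a block action is inactive. Until then, (4) and (11) show that $R_5$ and $R_6$ decrease from zero, so the walls stay inactive through $t_0$. The vector $v_t=PR_{t,B}$ satisfies
$$v_1=\xi(1,-1,0),\qquad v_{t+1}=\Big(I+\frac{\alpha\omega_{t+1}}{1+\alpha/2}J\Big)v_t\qquad(t<t_0).$$
Its norm grows at least geometrically, so $t_0$ is finite. All three actions remain active while $\|v_t\|_\infty<\alpha/6$, so $t_0\to\infty$ as $\xi\to0$.

We have
$$R_{t_0,5}=-\frac{\alpha}{2+\alpha}(S_{t_0}-1),\qquad\rho_{t_0}^2\le4+6\omega_{t_0}^2=o(V_{t_0}),\qquad\frac{\varepsilon_{t_0}}{\rho_{t_0}}\ge\frac{\varepsilon_1}{\rho_1}\ge c.$$
These give (8).

For (9), let $z^\circ=(\frac\alpha6,\frac\alpha6,\frac\alpha6,1,0,0)$. Then $\langle R_{t_0},z^\circ\rangle=N(z^\circ)^2$. Since a block coordinate of $z_{t_0}$ vanishes, Lemma B.1(2) gives $\rho_{t_0}^2\ge N(z^\circ)^2+(\alpha/6)^2$. If the whole block is active again before a wall is, (11) gives $\rho_t^2=N(z^\circ)^2+\|Pz_{t,B}\|_2^2$. By monotonicity of $\rho_t$, we get $\|Pz_{t,B}\|_2\ge\alpha/6$, which is (9). ∎

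### C.3 From cold to hot

**Lemma C.3.** *Every sufficiently large cold time $t_0$ is followed by a hot time.*

*Proof.* **Action 6 stays inactive.** Suppose that no wall is active at times $t_0,\dots,s$. By (6) and (8),
$$\beta_{s+1}\ge\sqrt\delta/8\ge2\delta. \tag{12}$$
In round $s+1$, $R_6$ therefore falls by at least $\omega_{s+1}\beta_{s+1}/2$. Coordinates 1 to 4 fall by at most $\alpha\omega_{s+1}\beta_{s+1}$, and by Lemma B.1(3) so does the threshold. Thus action 6 is inactive at time $s+1$.

**Playing the block increases $\rho$.** Suppose that no wall is active at times $t_0,\dots,t-1$. We claim that
$$\sum_{s=t_0+1}^t\omega_s^2\beta_s\le C\big(\delta^{1/4}V_{t_0}+\rho_t^2\big)+o(V_t). \tag{13}$$

Partition $\{t_0,\dots,t-1\}$ into intervals on which $E\le\varepsilon_s<2E$, where $E=2^k\varepsilon_{t_0}$ and $k\ge0$. Since $\varepsilon_{t_0}\ge\sqrt\delta/2$, there are $O_\delta(\log t)$ intervals. Consider one of them, $\{a,\dots,a'\}$, with $\ell=a'-a\ge1$, and put $Q=\rho_a$. On this interval $Q\le\rho_s\le2Q$. Also $Q\le\rho_{t_0}+2E$.

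By (4), (6) and (9),
$$\langle R_{s+1,B}-R_{s,B},Jz_{s,B}\rangle=\alpha\omega_{s+1}\frac{\|Jz_{s,B}\|_2^2}{\|z_s\|_1}\ge c\,\omega_{s+1}\frac{E^2}{Q}.$$
Sum over $a\le s<a'$. Summation by parts writes the left side as
$$\langle R_{a',B},Jz_{a',B}\rangle-\langle R_{a,B},Jz_{a,B}\rangle-\sum_{s=a}^{a'-1}\langle R_{s+1,B},J(z_{s+1,B}-z_{s,B})\rangle.$$
Lemma B.1(4) gives $\sum_s\|z_{s+1}-z_s\|_2^2\le\varepsilon_{a'}^2-\varepsilon_a^2\le4E^2$. With (5), (6) and Cauchy–Schwarz, the last display is at most $CQE\sqrt\ell$.

The weights are nondecreasing, so
$$\sum_{s=a+1}^{a'}\omega_s\ge\frac{\ell}{a'}S_{a'}\ge\frac{\ell\,\omega_{a'}}{p+1}.$$
Hence $\ell\omega_{a'}^2\le CQ^4/E^2$. Since $\beta_{s+1}\le CE/Q$ on the interval,
$$\sum_{s=a}^{a'-1}\omega_{s+1}^2\beta_{s+1}\le\frac{CQ^3}{E}\le C\Big(\frac{\rho_{t_0}^3}{E}+E^2\Big).$$
Over all intervals, these bounds sum to at most $C(\rho_{t_0}^3/\varepsilon_{t_0}+\rho_t^2)$. The omitted last indices contribute $O_\delta(\omega_t^2\log t)=o(V_t)$. Finally, (8) gives $\rho_{t_0}^3/\varepsilon_{t_0}\le2\delta^{1/4}V_{t_0}$. This proves (13).

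**Action 5 becomes active.** Otherwise (12) and (13) force $\rho_t\to\infty$. Since $R_{t,4}$ is constant, $x_{t,4}\to0$. Then $R_{t,5}\sim S_t$ by (4), contradicting $R_{t,5}\le\sqrt2\rho_t=o(S_t)$.

**The activation time is hot.** Let $T>t_0$ be the first time at which action 5 is active, so $R_{T,5}>0$. Between $t_0$ and $T$, (4) and (8) give
$$\Delta b-\alpha(\Delta S-\Delta b)\ge\alpha S_{t_0}/4,$$
and hence $\Delta b\ge\alpha S_T/5$. By Cauchy–Schwarz, the left side of (13) at $t=T$ is at least $(\Delta b)^2/T\ge cV_T$. For small $\delta$ and large $t_0$, it follows that
$$\rho_T^2\ge cV_T=cT\omega_T^2.$$
This gives the second condition in (10). It also gives the third, because $R_{T,4}\le\sqrt2\rho_{t_0}\le C\delta^{3/8}\rho_T$.

Thresholding does not increase differences between coordinates. So (9) and (6) give
$$\|PR_{T-1,B}\|_2\ge\|Pz_{T-1,B}\|_2\ge\frac{\varepsilon_{T-1}}{3\sqrt2}\ge\frac{\sqrt{1-\alpha^2}-o(1)}{3\sqrt2}\,\rho_T.$$
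Round $T$ changes the left side by $o(\rho_T)$, and the fourth condition follows. ∎

### C.4 From hot to cold

**Lemma C.4.** *Every sufficiently large hot time $T$ is followed by times $\sigma<\tau\le t_0'$ such that $t_0'$ is cold, $\sigma\le\tau/4$, $R_{\tau,6}>0$, and only action 4 is played in rounds $\sigma+1,\dots,\tau$.*

*Proof.* Write $\rho=\rho_T$. We use the following observation twice. Let $s$ be a time with $\rho_s=(1+o(1))\rho$ and $\omega_s=o(\rho)$, and let $W$ depend only on $\delta$. In the *window* of times $t\ge s$ with $S_t-S_s\le W\rho$, (5) and (7) give
$$S_t=(1+o(1))S_s,\qquad\omega_{t+1}=o(\rho),\qquad\rho_t=(1+o(1))\rho.$$
In particular, $R_{t,i}\le1.5\rho$ for all $i$, and $n_{t,5},n_{t,6}\le201\rho$ there.

**Stopping.** At time $T$ we have $b_T>\alpha n_{T,4}$ and $b_T+n_{T,4}=(1-o(1))S_T$. Hence
$$R_{T,6}=\delta n_{T,4}-b_T\le-\alpha S_T/2.$$
So action 6 is inactive throughout the window from $T$ with $W=400$.

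Let $T'$ be the first time with $S_{T'}-S_T\ge10\rho$. This difference is at most $11\rho$. Between $T$ and $T'$, the bound on $R_5$ gives
$$\Delta b\le1.5\rho+11\alpha\rho\le2\rho.$$
Also $R_4\le12\alpha\rho$ throughout, so action 4 has probability at most $12\sqrt2\alpha<1/5$. Thus $\Delta n_5\ge8\rho-2\rho=6\rho$. By (4), every block coordinate at $T'$ is at most $-\rho$. These coordinates cannot rise until action 6 is played.

While action 5 remains active after $T'$, the increments from $T'$ satisfy $\Delta n_4\le1.5\rho/\alpha+o(\rho)$ and $\Delta n_5\le201\rho$. Therefore action 5 is inactive at some first time $\sigma\ge T'$ within the window. Only action 4 is active at $\sigma$, and $R_{\sigma,4}=\sqrt{1+\gamma}\,\rho_\sigma$.

**Idling.** Now $R_B$ and $R_4$ are constant, $R_5$ falls by $\alpha\omega_t$ in round $t$, and $R_6$ rises by $\delta\omega_t$. The vector $z_t$ is unchanged until the first time $\tau$ at which action 6 is active. Since
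$$-S_\sigma\le R_{\sigma,6}\le-(\alpha/2-o(1))S_T,$$
we obtain $S_\tau\ge\alpha S_T/(3\delta)$ and $\tau=O_\delta(T)$. For small $\delta$, this yields
$$\sigma\le\tau/4,\qquad V_T\le C\delta V_\tau,\qquad R_{\tau,5}\le-\alpha S_\tau/2. \tag{14}$$
Moreover $\omega_\tau=o(\rho)$ and $\rho_\tau=(1+o(1))\rho$.

**Restarting.** Consider the window from $\tau$ with $W=4/\delta$. Throughout it $R_{t,5}\le-\alpha S_t/4$, so action 5 is inactive. Put $k_t=n_{t,6}-n_{\tau,6}\le201\rho$. Then $R_{t,4}=R_{\sigma,4}-\delta k_t>0$, and
$$\varepsilon_t^2=\rho_t^2-\rho_\sigma^2+\frac{\delta k_t(2R_{\sigma,4}-\delta k_t)}{1+\gamma}.$$
Consequently
$$\delta\rho k_t\le\varepsilon_t^2\le C\delta\rho^2. \tag{15}$$

As long as the block has not been played since $\tau$, we have $\delta\Delta n_4=\Delta R_6\le1.5\rho$. Hence the block becomes active at a first time $\tau'$ with
$$S_{\tau'}-S_\tau\le1.5\rho/\delta+201\rho\le2\rho/\delta.$$
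A block coordinate has risen from at most $-\rho$ to a positive value, so $k_{\tau'}\ge\rho$. By (15) and (6), for $t\ge\tau'$ in the window,
$$\varepsilon_t\ge\sqrt\delta\,\rho,\qquad1-x_{t+1,4}\ge\sqrt\delta/5. \tag{16}$$

Let $t_0'\ge\tau'$ be the first time at which action 6 is inactive. Up to that time, and within the window, $R_6\ge-o(\rho)$. Also $R_{\tau',6}\le\sqrt2\rho_{\tau'}$. The increments from $\tau'$ therefore satisfy
$$\Delta b\le\delta\Delta S+1.5\rho,\qquad\frac{\sqrt\delta}{5}\Delta S\le\Delta b+\Delta n_6\le\delta\Delta S+203\rho.$$
Thus $\Delta S\le C\rho/\sqrt\delta$. For small $\delta$, it follows that $t_0'$ occurs within the window and that $\Delta b\le2\rho$.

**The time $t_0'$ is cold.** Both walls are inactive. Condition (8) follows from the bound on $R_5$ in the window, from (16), and from $\rho_{t_0'}^2\le CV_T\le C\delta V_{t_0'}$.

It remains to prove (9). The block receives total weight at most $4\rho$ between $T$ and $t_0'$. Each column of $J$ has norm $\sqrt2$, so
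$$\|PR_{t_0',B}\|_2\ge\rho/5-4\sqrt2\alpha\rho\ge\rho/8.$$
The largest coordinate of a centered vector in $\mathbb R^3$ is at least its norm divided by $\sqrt6$. Hence
$$\mu_{t_0'}\le\max_{i\in B}R_{t_0',i}-\rho/20.$$

Put $\lambda^\circ=\gamma R_{t_0',4}/(1+\gamma)$. From $t_0'$ until a wall is active, the threshold satisfies $\lambda_t=\gamma(R_{t_0',4}-\lambda_t)^++\gamma\|z_{t,B}\|_1$. This implies
$$\lambda^\circ\le\lambda_t\le\lambda^\circ+\|z_{t,B}\|_1.$$
By (6) and (15), $\max_{i\in B}R_{t_0',i}\le\lambda^\circ+C\sqrt\delta\,\rho$. So $\mu_{t_0'}<\lambda^\circ$ for small $\delta$. The mean stays constant until a wall is played. Throughout this period some block coordinate is therefore below the threshold, and (9) holds. ∎

### C.5 End of the proof

Choose $\xi$ so small that the time $t_0$ of Lemma C.2 is large enough for all the estimates in this appendix. By Lemmas C.3 and C.4, cold and hot times alternate forever.

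**Action 7.** We have $h_i\ge\alpha$ for $i\le4$, $h_5\ge-3$ and $h_6>0$. Along the six-action trajectory, the seventh coordinate would be
$$-\langle e,r\rangle-\langle h,n_t\rangle<3n_{t,5}-\alpha(b_t+n_{t,4}).$$
For $t\le t_0$ the right side is nonpositive, since $n_{t,5}=0$. For $t>t_0$ it equals $-(\alpha-o(1))S_t<0$, by (5). So action 7 is never active, and the six-action trajectory is the trajectory of the game $M$.

**Limit points.** A strategy $x$ is optimal exactly when $Mx\le0$, which holds on $\mathcal E$. Actions 5, 6 and 7 lose against an interior point of $\mathcal E$, so no optimal strategy uses them. The remaining inequalities force a uniform block and the stated bounds on its mass. Thus the optimal set is $\mathcal E$.

Since $M\bar x_t^{(p)}=R_t/S_t$, every limit point of $\bar x_t^{(p)}$ lies in $\mathcal E$. Along the hot times, $R_{t,5}/S_t\to0$. Along the times $\tau$ of Lemma C.4, $R_{t,6}/S_t\to0$. So both endpoints of $\mathcal E$ are limit points. Consecutive averages differ by $o(1)$, so every point between them is a limit point too. This proves part 1.

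**Reweighted averages.** Normalize $w(1)=1$, take $\tau$ from Lemma C.4, and put $g_t=w(t/\tau)$. Summation by parts gives
$$\sum_{t\le\tau}g_t\omega_t(Mx_t)_6=R_{\tau,6}-\sum_{t<\tau}(g_{t+1}-g_t)R_{t,6}. \tag{17}$$
Here $R_{\tau,6}>0$, and $R_{t,6}\le\sqrt2\rho_\tau$ for all $t\le\tau$. For $\lfloor\tau/4\rfloor\le t\le3\tau/4$, the idle phase gives
$$R_{t,6}=R_{\tau,6}-\delta(S_\tau-S_t)\le\sqrt2\rho_\tau-\delta S_\tau/4.$$
So (17) is at least $\frac\delta4\big(w(\frac34)-w(\frac14)\big)S_\tau-\sqrt2\rho_\tau$. The total weight is at most $S_\tau$, and $\rho_\tau=o(S_\tau)$. The upper limit of the duality gap is therefore at least
$$\frac\delta2\big(w(\tfrac34)-w(\tfrac14)\big)>0.\qquad∎$$

## D Proofs of the remaining results of Section 3

For any sequence $(d_t)$, put $D_t=\sum_{s\le t}\omega_sd_s$ and $g_t=t^{q-p}$. Then
$$\sum_{t\le T}t^qd_t=g_TD_T+\sum_{t<T}(g_t-g_{t+1})D_t,\qquad|g_t-g_{t+1}|=O(t^{q-p-1}). \tag{18}$$

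**Proof of Theorem 3.1, part 1.** Take $d_t=\langle f_t,x_t-x\rangle$. For $q\le p$, all coefficients in (18) are nonnegative, so (2) bounds the left side above by $O(T^{q+1/2})$, uniformly in $x$. Adding the bound for the second player and dividing by $\sum_{t\le T}t^q$ gives the claim. ∎

**Proof of Proposition 3.3.** Hoffman's theorem [11] says that the distance to the solution set of a feasible linear system is at most a constant times the largest violation. The equilibria are the pairs of strategies with $(A^\top x)_j\le(Ay)_i$ for all $i,j$, and the largest violation is the duality gap. By (2), $(\bar x_t^{(p)},\bar y_t^{(p)})$ is therefore within $O(t^{-1/2})$ of the unique equilibrium $(x^*,y^*)$.

Apply (18) to $d_t=(x_t-x^*,y_t-y^*)$, for which $\|D_t\|_2=O(t^{p+1/2})$. The average with weights $t^q$ is then within $O(T^{-1/2})$ of $(x^*,y^*)$. The gap is Lipschitz, and the result follows. ∎

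**Proof of Proposition 3.4.** Take
$$M=\begin{pmatrix}0&-\eta&1\\\eta&0&-1\\-1&1&0\end{pmatrix},\qquad\eta=\frac4{3T+1},\qquad a=\frac{1-\eta}3=\frac{\eta(T-1)}4.$$
The unique optimal strategy is proportional to $(1,1,\eta)$. We have $R_1=(a,-a,0)$ and $\rho_1=a/\sqrt{1+\gamma}$. At all times $R_{t,1}+R_{t,2}=-\eta R_{t,3}$.

We show by induction that
$$R_{t,3}\le-\min\Big\{\frac{T-1}4,\ t-1,\ T-t\Big\}\qquad(1\le t\le T). \tag{19}$$
This holds at $t=1$. If it holds before $t$, action 3 is not played in rounds $2,\dots,t$, so
$$R_{t,1}-R_{t,2}=2a-\eta(t-1).$$
We also have $\langle R_t,z_{t-1}\rangle=\rho_{t-1}^2$ and $\|z_{t-1}\|_2\le\rho_{t-1}/\sqrt{1+\gamma}$. Hence the positive part of $(R_{t,1},R_{t,2})$ has Euclidean norm at least $a$. If both coordinates are positive, their sum is at least $a$. Otherwise their sum is at least
$$2a-|R_{t,1}-R_{t,2}|=\eta\min\{t-1,T-t\}.$$
This proves (19).

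Only actions 1 and 2 are active through time $T$, so Lemma B.1(4) gives $\rho_T^2\le\rho_1^2+\eta^2T$. Thus $R_{T,2}\le a+\eta^2T/a$. Since $R_{T,1}=R_{T,2}-2a$, we obtain $R_{T,3}\ge-2\eta T/a\ge-16$. Together with (19), this yields
$$\sum_{t\le T}t\,(Mx_t)_3=TR_{T,3}-\sum_{t<T}R_{t,3}\ge\frac{3T^2}{16}-O(T).$$
Dividing by $T(T+1)/2$ and doubling gives $\operatorname{gap}_T^{(1)}\ge3/4-O(1/T)$. ∎
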